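# STRONG APPROXIMATION OF EMPIRICAL PROCESSES WITH A MONOTONE RANDOM INDEX, IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider i.i.d. samples whose size $\nu$ is the first time at which the unordered sample acquires an arbitrary increasing property, such as exhausting a budget or containing a given number of species. No concentration of $\nu$ around its mean $\lambda$ is assumed. For $p$ functions in the unit ball of a reproducing kernel Hilbert space with kernel bounded by one, we couple the empirical process, normalized by $\sqrt\nu$, with a Brownian bridge, with mean error at most $C\log(2p\lambda)/\sqrt\lambda$. The constant is absolute, and the order cannot be improved in general. For the empirical distribution function of any law on $\mathbf R^d$, and for the corresponding independence process, we obtain an error of order $(\log\lambda)^{d+1}/\sqrt\lambda$ in probability, uniformly over all laws and all such sampling rules.

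**Key words:** random sample size, monotone stopping rule, Kac empirical process, Komlós–Major–Tusnády approximation, independence empirical process.

## 1. INTRODUCTION

Our purpose is to show that empirical processes admit very accurate Gaussian approximations even when the sample size is produced by a constraint on the observations themselves.

Random sample sizes entered the subject with the Poisson index of Kac [10]. Beghin [2] found the weak limits of the function-indexed standard and independence processes for an index that is independent of the data and concentrated around its mean. Her motivation was sampling limited by time, space or cost, in particular sampling of species. In those situations, however, the index typically depends on the data, and it need not be concentrated.

Some unbiased estimators survive such dependence, as Pathak [16] showed for fixed-cost sampling and Ting [19] for a family of adaptive thresholds. Limit theorems usually follow Anscombe [1] in comparing the stopped sample with a sample of nearby size; see also [20], § 3.5. That comparison needs the rescaled index to converge in probability. It also loses accuracy: for a data-dependent index $n+O(\sqrt n)$, the general error in the scalar central limit theorem is of order $n^{-1/4}$ (Landers and Rogge [12]).

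For a deterministic size $n$, Komlós, Major and Tusnády [11] approximated the empirical process on the line with error $n^{-1/2}\log n$. For the uniform law on the square, Tusnády's rate $n^{-1/2}\log^2n$ is proved in [5]. In $\mathbf R^d$, Rio [17] obtained $n^{-1/(2d)}\sqrt{\log n}$ under conditions on the density, and Borisov's bound for arbitrary laws has exponent $1/(4d-2)$; Appendix E of [6] gives a recent account. We obtain the exponent $1/2$ for every dimension, every law and every sampling rule of the kind defined below.

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on a measurable space $\mathcal X$. Write $Pf=\int f\,dP$, $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$, and
$$N_n=\sum_{i=1}^n\delta_{X_i},\qquad \mathbf G_n=n^{-1/2}(N_n-nP).$$
A *$P$-Brownian bridge* $\mathbf G$ is a centered Gaussian field with covariance $Pfg-PfPg$.

**ASSUMPTION (M).** The index is almost surely finite and has the form
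$$\nu=\min\{n\ge1:N_n\in A\},$$
where $A$ is a measurable set of nonzero finite point measures such that $\mu\in A$ implies $\mu+\delta_x\in A$ for every $x$.

We call such an index *monotone* and put $\lambda=E\nu$. Thus the decision to stop ignores the order of the observations, and further data would not reverse it. Nothing else is required of $A$.

The block argument of Bollobás and Thomason [4] identifies the scale of $\nu$. If $\nu>kn$, none of the first $k$ blocks of $n$ observations belongs to $A$. Hence $\Pr(\nu>kn)\le\Pr(\nu>n)^k$, and $\lambda\le n/\Pr(\nu\le n)$. It follows that $\lambda<\infty$ and, for $s>0$,
$$\Pr(\nu\le s)\le s/\lambda,\qquad \Pr(\nu>s)\le\lambda/s,\qquad E\nu^{-1/2}\le2\lambda^{-1/2}.\tag{1}$$

We say that a class $\mathcal F$ of measurable functions *factorizes with constant $\gamma$* if, in some Hilbert space,
$$f(x)=\langle a_f,\varphi(x)\rangle,\qquad |a_f|\le1,\quad|\varphi(x)|\le\gamma\qquad(f\in\mathcal F,\ x\in\mathcal X).\tag{2}$$
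The least such constant is the $\gamma_2$-norm, used in discrepancy theory by Matoušek, Nikolov and Talwar [15]. The unit ball of a reproducing kernel Hilbert space with kernel bounded by one factorizes with constant $1$.

When $\mathcal X=\mathbf R^d$, we write $\mathbf G_n(t)$ and $\mathbf G(t)$ for the values at the indicator of $(-\infty,t]$. Let $F$ and $\widehat F_n$ be the true and empirical distribution functions, with marginals $F_j$ and $\widehat F_{jn}$. The *independence empirical process* and its Gaussian counterpart are
$$\mathbf T_n(t)=\sqrt n\Big[\widehat F_n(t)-\prod_j\widehat F_{jn}(t_j)-F(t)+\prod_jF_j(t_j)\Big],$$
$$\mathbf T(t)=\mathbf G(t)-\sum_j\mathbf G(1_{\{x_j\le t_j\}})\prod_{i\ne j}F_i(t_i).\tag{3}$$

Our proof embeds the sample in Kac's Poisson process and integrates by parts twice. Monotonicity ensures that the boundary terms are integrals against a single probability distribution, that of the stopped sample. Integration by parts was used for strong approximation, in a different way, by Chatterjee [7]. Passing from test functions to a coupling through Strassen's theorem is familiar from Yurinskii's method; see [6].

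Gaussian fields are constructed on an extension of the probability space. The letter $C$ denotes constants, absolute unless otherwise indicated.

## 2. APPROXIMATION RESULTS

The main result places no condition on the covariance or on the dimension of the Hilbert space.

**THEOREM 2.1.** *Let $\nu$ satisfy* (M), *and let $\mathcal F$ consist of $p$ functions and factorize with constant $\gamma$. For every $x\ge0$ there is a $P$-Brownian bridge $\mathbf G$ such that*
$$\Pr\Big\{\|\mathbf G_\nu-\mathbf G\|_{\mathcal F}>C\gamma\,\frac{\log(2p\lambda)+x}{\sqrt\nu}\Big\}\le e^{-x}.\tag{4}$$
*The coupling may depend on $x$. For $x=2\log\lambda$ it satisfies*
$$E\|\mathbf G_\nu-\mathbf G\|_{\mathcal F}\le C\gamma\log(2p\lambda)/\sqrt\lambda.\tag{5}$$

We first make some reductions. Project $\varphi$ onto the span of the $a_f$, subtract its mean and divide by $2\gamma$. We may then suppose that $\varphi:\mathcal X\to\mathbf R^m$ is measurable, with
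$$m\le p,\qquad|\varphi|\le1,\qquad P\varphi=0.$$
Put $\Sigma=P(\varphi\varphi^{\mathsf T})$ and $\|u\|=\max_f|\langle a_f,u\rangle|$, so that $\|u\|\le|u|$. The scalar product is extended *bilinearly* to $\mathbf C^m$.

Let the observations arrive at the times of an independent Poisson process of rate one, and let $\eta_t$ be the point measure of those that have arrived by time $t$. It is a Poisson measure with intensity $tP$. Set
$$S_t=\eta_t\varphi,\qquad v=1_A,\qquad D_xv(\eta)=v(\eta+\delta_x)-v(\eta)\in\{0,1\}.$$
The generator of $S_t$ is $\mathcal L\psi(u)=\int[\psi(u+\varphi(x))-\psi(u)]P(dx)$.

For fixed $t$, let $I_1g=(\eta_t-tP)g$. Let $I_2$ be the compensated double integral
$$I_2h=\sum_{i\ne j}h(X_i,X_j)-t\sum_i\big[Ph(X_i,\cdot)+Ph(\cdot,X_i)\big]+t^2(P\times P)h,$$
where the sums run over the points of $\eta_t$. For bounded $g,h$ and $q\ge2$,
$$(E|I_1g|^q)^{1/q}\le C\big(\sqrt{qt}\,\|g\|_2+q\|g\|_\infty\big),\tag{6}$$
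$$(E|I_2h|^q)^{1/q}\le C\big(qt\|h\|_2+q^{3/2}\sqrt t\,\|h\|_{2,\infty}+q^2\|h\|_\infty\big).\tag{7}$$
Here $L^2$-norms refer to $P$ or $P\times P$, and $\|h\|_{2,\infty}$ is the supremum of the $L^2(P)$-norms of all sections $h(x,\cdot)$ and $h(\cdot,x)$. Inequality (6) is Bernstein's. Inequality (7) follows from the inequality of Giné, Latała and Zinn ([8], Section 3) for canonical $U$-statistics, with the operator norm bounded by the $L^2$-norm. To obtain the Poisson form, replace each of $n$ observations by a dummy point with probability $1-t/n$, let $h$ vanish there, apply their inequality to its canonical part, and let $n\to\infty$.

The next lemma is the main step. On the set $A$, it replaces the jumps of $S_t$ by the velocity field $u/(2t)$, which leaves $u/\sqrt t$ fixed. The errors are a small additional velocity and a bounded displacement on the boundary of $A$.

**LEMMA 2.2.** *Let $t\ge1$, let $L\ge\max(2,\log p)$ be an integer, and put $\sigma=4\sqrt L$. Take $\zeta\sim N(0,I_m)$ and $X\sim P$ independent of each other and of the Poisson process, and set $W_t=S_t+\sigma\zeta$. There are random vectors $U_t,V_t$ such that, for every bounded Lipschitz $\psi:\mathbf R^m\to\mathbf R$,*
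$$\begin{aligned}E[v(\eta_t)\mathcal L\psi(W_t)]={}&\frac1{2t}E\big[v(\eta_t)\langle\nabla\psi(W_t),W_t+U_t\rangle\big]\\&+E\big[D_Xv(\eta_t)\langle\nabla\psi(W_t+\varphi(X)),V_t\rangle\big].\end{aligned}\tag{8}$$
*Moreover, for an absolute constant $C_0\ge1$,*
$$E(\|U_t\|-C_0L)_++E(\|V_t\|-C_0)_+\le C(L+t^2)e^{-L}.\tag{9}$$

**Proof.** We drop the subscript $t$.

*Step 1: integration by parts.* Let $\zeta'$ be an independent copy of $\zeta$, and put $Z=(\zeta+i\zeta')/\sigma$. For $u,w\in\mathbf R^m$,
$$E[\psi(u+w+\sigma\zeta)h(Z)]=E[\psi(u+\sigma\zeta)e^{\langle w,Z\rangle}h(Z)].\tag{10}$$
Indeed, if $h(z)=e^{\langle w',z\rangle}$ with $w'$ real, integration in $\zeta'$ shows that both sides equal $E\psi(u+w+w'+\sigma\zeta)$. Differentiation in $w'$ and Fubini's theorem extend (10) to products of such exponentials with polynomials, and to averages of these products over bounded parameter sets. This covers every $h$ used below. Differentiating (10) at $w=0$ gives, for vector-valued $h$,
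$$E[\psi(u+\sigma\zeta)\langle Z,h(Z)\rangle]=E\langle\nabla\psi(u+\sigma\zeta),h(Z)\rangle.\tag{11}$$

Put $y=y(x)=\langle\varphi(x),Z\rangle$. For $g=g(\eta;Z)$ and $h=h(\eta,x;Z)$, define
$$\Lambda(g)=E[v(\eta)\psi(W)g],\qquad\Lambda_\partial(h)=E[D_Xv(\eta)\psi(W+\varphi(X))h(\eta,X;Z)],$$
$$\delta(h)=\int h(\eta-\delta_x,x;Z)\,\eta(dx)-tPh,$$
where $P$ integrates the variable $x$. By (10), the left side of (8) is $\Lambda(P(e^y-1))$.

The Mecke formula ([13], Theorem 4.1) states that $E\int g(\eta,x)\eta(dx)=tEg(\eta+\delta_X,X)$. Apply it, write $v(\eta+\delta_X)=v(\eta)+D_Xv(\eta)$, and use (10) in the first of the resulting terms. This gives
$$\Lambda\big(P[(e^y-1)h]\big)=t^{-1}\Lambda(\delta(h))-\Lambda_\partial(h).\tag{12}$$

*Step 2: extraction of the velocity field.* Let $B$ be the Taylor polynomial of degree $2L$ of $y/(e^y-1)$. Define $Q$ and $r$ by
$$B(y)=1-\frac y2+y^2Q(y),\qquad r(y)=B(y)\int_0^1e^{sy}ds-1.$$
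Thus $(e^y-1)B(y)=y+yr(y)$. Apply (12) to $h_1=1-B(y)$. Since $Py=0$ and $I_1y=\langle Z,S\rangle$,
$$\Lambda(P(e^y-1))=\frac{\Lambda(\langle Z,S\rangle)}{2t}-\frac{\Lambda(I_1[y^2Q(y)])}t+\Lambda(P[yr(y)])-\Lambda_\partial(h_1).\tag{13}$$

*Step 3: the second-order term.* The second term on the right of (13) is too large to be estimated directly, so we integrate by parts again. Put $\theta=t/L$, $\bar\varphi=e^{-\theta\Sigma}\varphi$, $\bar y=\langle\bar\varphi,Z\rangle$, and
$$k(x,x')=2\int_0^\theta e^{-s\Sigma}\varphi(x)\,\langle e^{-s\Sigma}\varphi(x),\varphi(x')\rangle\,ds.$$
This vector-valued kernel satisfies
$$\int\langle Z,k(x,x')\rangle y(x')P(dx')=-\int_0^\theta\frac d{ds}\langle Z,e^{-s\Sigma}\varphi(x)\rangle^2ds=y(x)^2-\bar y(x)^2.$$
Define
$$J(x')=I_1\big[k(\cdot,x')Q(y(\cdot))\big],\qquad\tilde k(x,x')=k(x,x')Q(y(x))B(y(x')),$$
and let $h_2=B(y)\langle Z,J\rangle$. Then $\delta(h_2)=\langle Z,I_2\tilde k\rangle$ and
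$$P[(e^y-1)h_2]=I_1[(y^2-\bar y^2)Q(y)]+\langle Z,P[yr(y)J]\rangle.$$
Apply (12) to $h_2$, substitute the result in (13), and use (11) conditionally on $(\eta,X)$. We obtain (8), with $U$ and $V$ the real parts of
$$-\sigma\zeta-2I_1[\bar\varphi\,\bar yQ(y)]-\frac2tI_2\tilde k+2tP[\varphi r(y)]+2P[yr(y)J]\tag{14}$$
and
$$\Big[\frac1tB(y)J-\varphi\Big(\frac12-yQ(y)\Big)\Big](X),\tag{15}$$
respectively.

*Step 4: truncation.* The $j$-th Taylor coefficient of $y/(e^y-1)$ is at most $2^{-j}$ in modulus. So for $|y|\le1$ we have $|B|,|Q|\le2$ and $|r|\le2e^{-L}$. For $|y|>1$, each of $y,B,Q,r,yr$ is at most $3e^{2L|y|^2}$ in modulus.

For fixed $x$, both $|y(x)|^2$ and $|\bar y(x)|^2$ are stochastically smaller than $\mathcal E/(8L)$, where $\mathcal E$ is standard exponential. Hence
$$E[e^{4L|y|^2};|y|>1]\le E[e^{\mathcal E/2};\mathcal E>8L]=2e^{-4L},$$
and the same holds for $\bar y$.

In (14) and (15), delete the two terms containing $r$. Replace each factor $y,\bar y,B(y),Q(y)$, including those inside $J$ and $\tilde k$, by zero whenever its argument has modulus greater than one. To bound the change, dominate the compensated integrals by integrals against $\eta+tP$, use $|k|\le2\theta\le t$, and apply the Cauchy–Schwarz inequality in $Z$. The expected Euclidean norm of the change is at most $Ct^2e^{-L}$. Given $Z$, all the remaining factors are deterministic functions bounded by $2$.

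*Step 5: bounds in one direction.* Fix $|a|\le1$ and put $k_a=\langle a,k\rangle$. For every $|b|\le1$,
$$P\langle b,e^{-s\Sigma}\varphi\rangle^2=\langle b,\Sigma e^{-2s\Sigma}b\rangle\le1/s.$$
With Minkowski's inequality, this gives
$$\|\langle a,\bar\varphi\rangle\|_2\le\theta^{-1/2},\qquad\|k_a\|_\infty\le2\theta,\qquad\|k_a\|_{2,\infty}\le4\sqrt\theta.\tag{16}$$
Next, take coordinates in which $\Sigma$ is diagonal, with eigenvalues $\omega_j$, and put $g_x(s)=\langle a,e^{-s\Sigma}\varphi(x)\rangle$. By the Cauchy–Schwarz inequality in $s$,
$$\int k_a(x,x')^2P(dx')=4\sum_j\omega_j\varphi_j(x)^2\Big(\int_0^\theta e^{-s\omega_j}g_x(s)\,ds\Big)^2\le2\int_0^\theta g_x(s)^2ds.$$
Integration in $x$ yields the dimension-free bound
$$\|k_a\|_2^2\le2\int_0^\infty\langle a,\Sigma e^{-2s\Sigma}a\rangle\,ds\le1.\tag{17}$$

Now apply (6) and (7) with $q=L$, conditionally on $(Z,X)$. In direction $a$, the three surviving terms of (14) have $L$-th moment norms bounded by $C$ times
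$$\sigma\sqrt L,\qquad\sqrt{Lt/\theta}+L,\qquad L+L^{3/2}\sqrt{\theta/t}+L^2\theta/t.$$
Each of these is at most $4L$. For (15) the corresponding bound is $C[1+t^{-1}(\sqrt{Lt\theta}+L\theta)]=3C$.

Taking the maximum over the $p$ vectors $a_f$ costs a factor $p^{1/L}\le e$. Finally, if $\xi\ge0$ and $E\xi^L\le M^L$, then $E(\xi-eM)_+\le Me^{1-L}$. Together with Step 4, this proves (9). ∎

**Proof of Theorem 2.1.** It is enough to obtain $Ce^{-x}$ on the right of (4), since $x$ can then be increased by a constant. The same remark applies to the later theorems. Put
$$\ell=\log(2p\lambda)+x,\qquad t_1=\lceil e^{8\ell}\rceil,\qquad L=\lceil30\ell\rceil,\qquad R=2C_0L.$$
Let $\tau_0$ be the arrival time of $X_\nu$, and let $\tau=(\tau_0\vee1)\wedge t_1$. We use the same $\zeta$ for all $t$.

By (M), $v(\eta_t)=1_{\{\tau_0\le t\}}$. Dynkin's formula therefore gives, for bounded Lipschitz $\Psi$,
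$$E\Psi(t_1,W_{t_1})-E\Psi(\tau,W_\tau)=\int_1^{t_1}E\big[v(\eta_t)(\partial_t\Psi+\mathcal L\Psi)(t,W_t)\big]dt.\tag{18}$$
Also, $v(\eta_t)$ jumps exactly once. So the compensation formula gives, for $g\ge0$,
$$\int_1^{t_1}E\big[D_Xv(\eta_t)g(t,W_t+\varphi(X))\big]dt=E[g(\tau,W_\tau);1<\tau_0<t_1].\tag{19}$$

For a nonempty compact set $K\subset[1,t_1]\times\mathbf R^m$, define
$$H(t,u)=\min_{(s,w)\in K}\big(\|u-\sqrt t\,w\|-R\sqrt{t/s}\big).$$
This function is Lipschitz on $[1,t_1]\times\mathbf R^m$, and it is $1$-Lipschitz in $u$ for $\|\cdot\|$. Since $H(c^2t,cu)=cH(t,u)$, almost everywhere
$$\partial_tH+\langle\nabla H,u\rangle/(2t)=H/(2t).\tag{20}$$
Take $\Psi=\chi(H)$, where
$$\chi(h)=\big(e^{-(h+R)_+/C_0}-e^{-L}\big)_+,$$
and set $\chi'=0$ at the two corners. The chain rule holds almost everywhere, which suffices because $W_t$ has a density. We have $-1\le\chi'\le0$, both $\chi$ and $\chi'$ vanish on $[-C_0L,\infty)$, and
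$$\chi(h)-C_0|\chi'(h)|\ge1_{\{h\le-R\}}-e^{-L}.\tag{21}$$

Insert (8) in (18). By (20), the expression multiplying $v(\eta_t)$ is
$$\frac{\chi'(H)}{2t}\big(H+\langle\nabla H,U_t\rangle\big)\ge\frac{|\chi'(H)|}{2t}\big(C_0L-\|U_t\|\big)\ge-(\|U_t\|-C_0L)_+.$$
The expression multiplying $D_Xv(\eta_t)$ is at least
$$-C_0\big|\chi'\big(H(t,W_t+\varphi(X))\big)\big|-(\|V_t\|-C_0)_+.$$
Hence (9), (19) and (21) imply
$$E\Psi(t_1,W_{t_1})\ge\Pr\{H(\tau,W_\tau)\le-R\}-C(Lt_1+t_1^3)e^{-L}.$$
The last term is at most $Ce^{-\ell}$. Writing $Y=W_{t_1}/\sqrt{t_1}$, we deduce that
$$\Pr\{(\tau,W_\tau/\sqrt\tau)\in K\}\le\Pr\{\|Y-w\|\le R/\sqrt s\text{ for some }(s,w)\in K\}+Ce^{-\ell}.$$

We now use Strassen's theorem ([18], Theorem 11). It says that if $\mathcal R$ is a closed relation between Polish spaces, and two laws satisfy $\mu(K)\le\mu'(\mathcal R(K))+\varepsilon$ for all compact $K$, then some coupling gives $\mathcal R$ probability at least $1-\varepsilon$. It provides a copy $Y'$ of $Y$ with
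$$\Pr\{\|W_\tau-\sqrt\tau\,Y'\|>R\}\le Ce^{-\ell}.\tag{22}$$

At the very large time $t_1$, a crude Gaussian approximation is enough. By Zhai [21], $n^{-1/2}\sum_{i\le n}\varphi(X_i)$ is within $5\sqrt m(1+\log n)/\sqrt n$ of $N(0,\Sigma)$ in the quadratic Wasserstein distance. Moreover, $E|S_{t_1}-\sum_{i\le t_1}\varphi(X_i)|^2\le\sqrt{t_1}$ and $E|\sigma\zeta|^2\le16Lp$. So we can adjoin $\Gamma\sim N(0,\Sigma)$ with $E|Y'-\Gamma|\le C\sqrt p\,t_1^{-1/4}$, and then
$$\Pr\{|Y'-\Gamma|>e^{-\ell/2}\}\le Ce^{-\ell}.\tag{23}$$

Given $\nu$, the variable $2\tau_0$ is chi-square with $2\nu$ degrees of freedom. Markov's inequality and the usual Gaussian and Poisson tail bounds show that, outside an event of probability $Ce^{-x}$,
$$\tau_0\le e^\ell,\qquad\eta_1(\mathcal X)\le C\ell,\qquad\|\zeta\|+\|\Gamma\|+|\sqrt{\tau_0}-\sqrt\nu|\le C\sqrt\ell.$$
In that case $S_\tau$ differs from $\sum_{i\le\nu}\varphi(X_i)$ by at most $\eta_1(\mathcal X)$ summands. Combining these bounds with (22) and (23), we get
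$$\Big\|\sum_{i\le\nu}\varphi(X_i)-\sqrt\nu\,\Gamma\Big\|\le\eta_1(\mathcal X)+\sigma\|\zeta\|+R+1+|\sqrt\tau-\sqrt\nu|\,\|\Gamma\|\le C\ell$$
with probability at least $1-Ce^{-x}$. This proves (4), with $\mathbf Gf=2\gamma\langle a_f,\Gamma\rangle$.

For (5), use (1) outside the exceptional event, which has probability at most $\lambda^{-2}$. On that event use the Cauchy–Schwarz inequality, with $\|\mathbf G_\nu\|_{\mathcal F}\le2\gamma\sqrt\nu$ and $E\|\mathbf G\|_{\mathcal F}^2\le C\gamma^2\log(2p)$. ∎

Three remarks describe the scope of the theorem.

(i) If the rule depends on an auxiliary variable independent of the data, the theorem applies conditionally, with $\lambda$ the conditional mean. This includes every positive index independent of the data.

(ii) The logarithm cannot be improved in general. We use the positivity obstruction studied in [22]. Let $P$ be uniform on $p$ points and let $\mathcal F$ consist of their indicators, so that $\gamma=1$. Take $\nu=n=\lceil\frac12p\log p\rceil$. Then $\sqrt n\,\mathbf G_nf\ge-n/p$ for all $f$, whereas $\sqrt n\min_f\mathbf Gf=-(1+o_P(1))\log p$. Every coupling thus has error at least $(\frac14-o_P(1))\log(2pn)/\sqrt n$.

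(iii) The theorem fails for general stopping times, even concentrated ones. For a simple random walk, stop at the first zero from time $n$ on, or at time $n+\lfloor\sqrt n\rfloor$ if that is earlier. With probability of order $n^{-1/4}$, the walk is within $n^{1/4}$ of zero at time $n$ and then reaches zero in time. But (4), with $x=\log n$, would limit this atom to $O(n^{-1/2}\log n)$.

We turn to distribution functions. From now on, $\ell=\log(2\lambda)+x$.

**THEOREM 2.3.** *Let $P$ be any law on $\mathbf R^d$, and let $\nu$ satisfy* (M). *For every $x\ge0$ there is a $P$-Brownian bridge $\mathbf G$ such that, with $\mathbf T$ given by* (3),
$$\Pr\Big\{\|\mathbf G_\nu-\mathbf G\|_\infty+\|\mathbf T_\nu-\mathbf T\|_\infty>C_d\,\frac{\ell^{d+1}}{\sqrt\nu}\Big\}\le e^{-x},\tag{24}$$
*where the suprema are over $t\in\mathbf R^d$ and $C_d$ depends only on $d$.*

**Proof.** Write the $X_i$ as coordinatewise quantile transforms of i.i.d. vectors with uniform marginals. The index is monotone for these vectors too, so we may assume that $P$ has uniform marginals on $(0,1]^d$. Choose $n_0=2^b\in[e^\ell,2e^\ell]$ with $b$ an integer. By (1), $\Pr(\nu>n_0)\le e^{-x}$.

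Let $\mathcal F$ consist of the indicators of the orthants with corners on the grid of mesh $1/n_0$. Consider all products of dyadic intervals of length at least $1/n_0$. Each point lies in $(b+1)^d$ of these boxes, and each grid orthant is a disjoint union of at most $(b+1)^d$ of them. Hence $\mathcal F$ factorizes with constant $(b+1)^d$. Theorem 2.1 gives the required bound for $\mathbf G_\nu-\mathbf G$ on the grid. Extend $\mathbf G$ to a continuous bridge on the cube, using its conditional law.

An orthant differs from the nearest smaller grid orthant by a subset of $d$ grid slabs, each of probability $1/n_0$. Outside an event of probability $C_de^{-\ell}$, each of the $dn_0$ slabs contains at most $3\ell$ of the first $n_0$ observations. Rounding to the grid then changes $\sqrt n\,\mathbf G_n$ by at most $C_d\ell$, for all $n\le n_0$. Also, $E(\mathbf G(s)-\mathbf G(t))^2\le\sum_j|s_j-t_j|$. By Dudley's entropy bound and Gaussian concentration, rounding changes $\mathbf G$ by at most $C_d\sqrt{\ell/n_0}$, with probability at least $1-e^{-\ell}$. This proves the bound for $\mathbf G_\nu$.

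Finally, expand the product in $\mathbf T_n$. The linear part is (3) with $\mathbf G_n$ in place of $\mathbf G$, and the remainder is at most $2^d\sqrt n\max_j\|\widehat F_{jn}-F_j\|_\infty^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this is at most $2^d\ell/\sqrt n$ for all $n\le n_0$, outside an event of probability $C_de^{-\ell}$. ∎

Theorem 2.1 also gives rates for classes with no geometric structure.

**THEOREM 2.4.** *Let $\mathcal F$ be a countable class of measurable functions bounded by one, and let $\rho>2$. Suppose that, for every probability measure $\mu$ and $0<\varepsilon\le1$, it contains an $\varepsilon$-net in $L^2(\mu)$ of size at most $M\varepsilon^{-\rho}$. If $\nu$ satisfies* (M), *then for every $x\ge0$ there is a $P$-Brownian bridge with*
$$\Pr\big\{\|\mathbf G_\nu-\mathbf G\|_{\mathcal F}>C_{M,\rho}\,\ell\,\lambda^{-1/\rho}\big(1+\sqrt{\lambda/\nu}\big)\big\}\le e^{-x}.$$

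**Proof.** Constants may depend on $M$ and $\rho$. Put $\varepsilon=\lambda^{-1/\rho}$. Take an $\varepsilon$-net in $L^2(P)$ and round the values of its members to multiples of $\varepsilon$. The resulting class $\mathcal F_0$ has at most $M\lambda$ members. Its matrix of values $\Phi=(f(x))_{f,x}$ has finitely many distinct columns, and we keep one of each.

By the duality formula for $\gamma_2$ (see [14]), the least factorization constant of $\mathcal F_0$ is the maximum of the trace norm of $(\sqrt{w_f}\,f(x)\sqrt{\mu_x})_{f,x}$ over probability vectors $w,\mu$. Fix these vectors, and approximate the rows successively by nets in $L^2(\mu)$ at the scales $2^{-j}\ge\varepsilon$. This writes $\Phi$ as a sum of matrices of rank at most $C2^{j\rho}$ with row norms at most $C2^{-j}$, and one matrix of rank at most $M\lambda$ with row norms at most $C\varepsilon$. The trace norm is at most the Frobenius norm times the square root of the rank. Therefore $\mathcal F_0$ factorizes with constant $C\varepsilon^{1-\rho/2}=C\varepsilon\sqrt\lambda$.

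Apply Theorem 2.1 to $\mathcal F_0$ and extend the bridge to $\mathcal F\cup\mathcal F_0$. The differences between members of $\mathcal F$ and their approximants are bounded by $3$ and have $L^2(P)$-norm at most $2\varepsilon$. Their uniform covering numbers at radius $s\le1$ are at most $M^2\lambda s^{-\rho}$. By the entropy bound and Talagrand's inequality ([9], §§ 3.5 and 3.3), the supremum of $|\mathbf G_n|$ over these differences is at most $C(\varepsilon\sqrt\ell+\ell/\sqrt n)$ with probability at least $1-e^{-2\ell}$. The corresponding bound for $\mathbf G$ is $C\varepsilon\sqrt\ell$. Take a union over $n\le e^\ell$, and use (1) and $\varepsilon\sqrt\lambda\ge1$. ∎

By (1), the factor $\lambda/\nu$ is bounded in probability uniformly over the rules, so the exponent in this rate is $1/\rho$. For comparison, Berthet and Mason [3] obtained the exponent $1/(2+5\rho)$ for deterministic sizes.

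Without an entropy condition we still have weak convergence.

**COROLLARY 2.5.** *If $\mathcal F$ is $P$-Donsker and the indices $\nu_n$ satisfy* (M) *with $E\nu_n\to\infty$, then $\mathbf G_{\nu_n}\Rightarrow\mathbf G$ in $l^\infty(\mathcal F)$.*

**Proof.** By (1), $\Pr\{\nu\notin[\lambda/b,b\lambda]\}\le2/b$. Asymptotic equicontinuity therefore follows from that of the sequential empirical process ([20], Theorem 2.12.1). Kolmogorov's maximal inequality gives
$$\Pr\{|\mathbf G_\nu f|>\varepsilon\}\le2/b+b^2Pf^2/\varepsilon^2.$$
By truncation, it is thus enough to prove finite-dimensional convergence for bounded functions, where it follows from (5). ∎

## 3. STATISTICAL APPLICATIONS

Assumption (M) holds for each of the following rules, provided that it stops almost surely:

- stop when $\sum_{i\le n}c(X_i)$ exceeds a budget, for any cost $c\ge0$, even one with infinite mean;
- stop when a prescribed number of species, or of individuals of a rare type, has been seen;
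- stop at the first recapture of an individual;
- stop when the convex hull of the sampled locations reaches a prescribed volume.

Minima and maxima of finitely many monotone indices are again monotone. The quantities that trigger the stop may be the very ones under test. The index can also be far from concentrated: if we wait for one individual of a rare type, $\nu/\lambda$ is approximately exponential.

Consider the problem treated in [2], that of testing
$$H_0:\ F(t_1,t_2)=F_1(t_1)F_2(t_2)$$
with continuous marginals. When both marginals are unknown, the Kolmogorov-type statistic is
$$K_\nu=\sqrt\nu\,\sup_t|\widehat F_\nu(t)-\widehat F_{1\nu}(t_1)\widehat F_{2\nu}(t_2)|.$$
Under $H_0$, after transformation to uniform marginals, the field (3) is the tucked Brownian sheet, with covariance $\prod_{j=1}^2(s_j\wedge t_j-s_jt_j)$. Choose $c_\alpha$ so that $\Pr\{\|\mathbf T\|_\infty>c_\alpha\}=\alpha$, and put $\Delta=C\log^3(2\lambda)/\sqrt\nu$. Theorem 2.3, with $x=\log\lambda$, gives
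$$\Pr\{K_\nu>c_\alpha+\Delta\}\le\alpha+\lambda^{-1},\qquad\Pr\{K_\nu>c_\alpha-\Delta\}\ge\alpha-\lambda^{-1}.$$
The classical critical value is therefore accurate to within $\Delta$, in this sense, for every monotone rule. Since Theorem 2.3 holds for all laws, under an alternative we have
$$K_\nu=\sqrt\nu\,\|F-F_1F_2\|_\infty+O_P(1).$$
By (1), the test is consistent as $\lambda\to\infty$, uniformly over the rules. When one or both marginals are known, the relevant processes are bounded linear images of $\mathbf G_\nu$. The same conclusions then hold with the Kiefer–Müller field or the pinned Brownian sheet, respectively.

Finally, the deterministically normalized process of [2] is $\mathbf G^*_\nu=\lambda^{-1/2}(N_\nu-\lambda P)$. Multiplying the error in (24) by $\sqrt{\nu/\lambda}$ gives, with probability at least $1-e^{-x}$,
$$\Big\|\mathbf G_\nu^*-\sqrt{\frac\nu\lambda}\,\mathbf G-\frac{\nu-\lambda}{\sqrt\lambda}\,F\Big\|_\infty\le C_d\,\frac{\ell^{d+1}}{\sqrt\lambda}.$$
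This is a finite-sample form of the limit $\mathbf G+\sqrt\beta ZP$ found there, in which $Z$ is standard normal and $\beta=\lim\operatorname{Var}(\nu)/\lambda$. For a monotone index, however, the bridge need not be independent of $\nu$.

## REFERENCES

[1] F. J. Anscombe, *Large-sample theory of sequential estimation*, Proc. Cambridge Philos. Soc. 48 (1952), pp. 600–607.

[2] L. Beghin, *Weak convergence of some randomly indexed empirical processes*, Probab. Math. Statist. 22 (2002), pp. 333–342.

[3] P. Berthet and D. M. Mason, *Revisiting two strong approximation results of Dudley and Philipp*, IMS Lecture Notes Monogr. Ser. 51 (2006), pp. 155–172.

[4] B. Bollobás and A. Thomason, *Threshold functions*, Combinatorica 7 (1987), pp. 35–38.

[5] N. Castelle and F. Laurent-Bonvalot, *Strong approximations of bivariate uniform empirical processes*, Ann. Inst. H. Poincaré Probab. Statist. 34 (1998), pp. 425–480.

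[6] M. D. Cattaneo, R. P. Masini and W. G. Underwood, *Higher-order Yurinskii coupling*, arXiv:2611.41795 (2026).

[7] S. Chatterjee, *A new approach to strong embeddings*, Probab. Theory Related Fields 152 (2012), pp. 231–264.

[8] E. Giné, R. Latała and J. Zinn, *Exponential and moment inequalities for U-statistics*, in: *High Dimensional Probability II*, Birkhäuser, Boston 2000, pp. 13–38.

[9] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, 2016.

[10] M. Kac, *On deviations between theoretical and empirical distributions*, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), pp. 252–257.

[11] J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent RV's and the sample DF. I*, Z. Wahrsch. Verw. Gebiete 32 (1975), pp. 111–131.

[12] D. Landers and L. Rogge, *The exact approximation order in the central-limit-theorem for random summation*, Z. Wahrsch. Verw. Gebiete 36 (1976), pp. 269–283.

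[13] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2018.

[14] T. Lee, A. Shraibman and R. Špalek, *A direct product theorem for discrepancy*, in: *Proc. 23rd IEEE Conference on Computational Complexity*, 2008, pp. 71–80.

[15] J. Matoušek, A. Nikolov and K. Talwar, *Factorization norms and hereditary discrepancy*, Int. Math. Res. Not. (2020), pp. 751–780.

[16] P. K. Pathak, *Unbiased estimation in fixed cost sequential sampling schemes*, Ann. Statist. 4 (1976), pp. 1012–1017.

[17] E. Rio, *Local invariance principles and their application to density estimation*, Probab. Theory Related Fields 98 (1994), pp. 21–45.

[18] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965), pp. 423–439.

[19] D. Ting, *Adaptive threshold sampling*, arXiv:1708.04970.

[20] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York 1996.

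[21] A. Zhai, *A high-dimensional CLT in $W_2$ distance with near optimal convergence rate*, Probab. Theory Related Fields 170 (2018), pp. 821–845.

[22] *The positivity barrier in empirical-to-Gaussian approximation*, arXiv:2612.19842 (2026).
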